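# Sharp Thresholds for Testing Repeated Motifs in Stochastic Blockmodels with Unknown Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

The repeated motif hierarchical stochastic blockmodel ties together the connection probabilities of a $K$-block model along a tree of communities. Al-Qadhi, Levin and Lyzinski showed that, on $n$ vertices, BIC detects a violation of these ties whose weighted squared size is much larger than $K^2\log n$. They require the tree, the motif assignment and the correspondence between copies of a motif to be given. We remove these requirements and determine the optimal separation. A bias-corrected least squares test needs separation of order $K$ for a given structure, and of order at most $K^{3/2}\sqrt{\log K}$ for an arbitrary family of structures. For blocks of equal size, the minimax separation for testing whether *some* structure with at most $d$ parameters fits is of order $K\log K+\sqrt{dK\log K}$, throughout the range $\log^2K\le d\le K^2/5$. For a fixed number of large motif copies, we find the exact constant in the threshold and show that the same test attains it.

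## 1 Introduction

Many networks appear to be assembled from a few patterns of connectivity that recur in different places. The brain is a standard example. Each hemisphere divides into regions, and one would like to know whether the two hemispheres share a single matrix of connection probabilities.

Al-Qadhi et al. (2025) formalized such questions through the repeated motif hierarchical stochastic blockmodel (RMHSBM), a submodel of the stochastic blockmodel (SBM; Holland et al., 1983). Their main result, Theorems 3.4 and 3.6, is that BIC chooses consistently between one fully specified RMHSBM and the unrestricted $K$-block SBM. They assume upper and lower bounds on the connection probabilities. Under the alternative, $M$ of these probabilities must differ from their pooled values by more than $\eta$, where

$$\eta^2M=\omega\big(K^2\log n/m\big)\tag{1}$$

and $m$ is the smallest number of vertex pairs governed by one probability.

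In the brain example, a fully specified model says which region on the left corresponds to which on the right. When blocks are found by clustering, neither this correspondence nor the tree is available. The null hypothesis is then a union of as many as $e^{\Theta(K\log K)}$ models.

We show that such hypotheses can be tested at a separation polynomially smaller than (1), and we prove matching lower bounds. The table gives the thresholds for blocks of equal size. Separation is measured by a squared distance that is at least $m\eta^2M$, and $v$ bounds the variance of an edge indicator.

| The null hypothesis specifies | Al-Qadhi et al. (2025) | Minimax separation |
|---|---|---|
| the entire structure | $\omega(K^2\log n)$ suffices | order $vK$ |
| only a bound $d$ on the number of parameters | not covered | order $v\big(K\log K+\sqrt{dK\log K}\big)$ |
| motif sizes $k_j$ and multiplicities $r_j$ | not covered | $(1+o(1))\,v\sqrt{2\log K}\sum_j\frac{r_j-1}{\sqrt{r_j}}k_j^{3/2}$ |

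The first row is the classical rate for a linear hypothesis. The last two rows are our main results.

### 1.1 Hierarchical structure and goodness of fit

Work on hierarchical networks has mostly concerned estimating the hierarchy (Clauset et al., 2008; Peixoto, 2014; Lyzinski et al., 2017; Li et al., 2022). Goodness-of-fit tests such as that of Lei (2016) ask whether an SBM fits at all. Our question is whether its parameters obey some hierarchy.

Bias-corrected quadratic statistics and the square-root-of-dimension rate are well known. See Baraud (2002) for Gaussian means, Park (2017) for homogeneity of binomial proportions, and Ghoshdastidar et al. (2020) for labeled graphs. Minimizing such a statistic over a composite null is also an established device (Bull and Nickl, 2013). It need not be optimal, since the minimax rate depends on the geometry of the null (Blanchard et al., 2018; Carpentier and Verzelen, 2019). We show that it is optimal for the families of RMHSBMs in the table.

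### 1.2 Motifs and unknown correspondences

Nguen et al. (2024) test whether two blockmodels agree up to a permutation of their blocks. Their test is computationally efficient, and its analysis uses spectral conditions under which the permutation can be recovered. We impose no such condition.

Our lower bounds draw on correlation detection for unlabeled graphs. Wu et al. (2023) found the detection threshold for two graphs. Ameen and Hajek (2026a) found it for a fixed number $r$ of Gaussian graphs on $k$ vertices, where the critical squared correlation is $8\log k/(rk)$. Vassaux and Massoulié (2025) had obtained the same value for recovering the alignment.

Those papers study specified random models. Here the connection probabilities are arbitrary under both hypotheses, and repetition is the null hypothesis. We use a binomial analogue of the converse of Ameen and Hajek as a tool, and prove it in Appendix C. To obtain a minimax bound from it, we show that a model with independently drawn metablocks is far from every candidate structure, including those that regroup its blocks.

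## 2 Background and Setup

### 2.1 Stochastic Block Models

The $n$ vertices are divided into $K\ge2$ blocks. As in Al-Qadhi et al. (2025), this division is known. A *cell* is an unordered pair $e$ of blocks, possibly equal, and $\mathcal C$ is the set of cells. Cell $e$ contains $n_e$ vertex pairs, each of which is an edge independently with probability $B_e$. We assume that $m=\min_e n_e\ge2$.

Write $\widehat B_e$ for the observed edge density in cell $e$. For $0<v\le1/4$, let

$$\mathcal B_v=\{B\in[0,1]^{\mathcal C}:B_e(1-B_e)\le v\text{ for all }e\}.$$

The choice $v=1/4$ imposes no restriction, while small $v$ covers sparse networks.

A *pattern* is a partition $\Gamma$ of $\mathcal C$ into classes of tied cells. For a class $\gamma$, put $n_\gamma=\sum_{e\in\gamma}n_e$. Let $\bar B_\gamma$ and $\widehat B_\gamma$ be the averages of $B_e$ and $\widehat B_e$ over $\gamma$ with weights $n_e/n_\gamma$. For a family $\mathcal F$ of patterns, define

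$$\Delta(B,\Gamma)=\sum_{\gamma\in\Gamma}\sum_{e\in\gamma}n_e(B_e-\bar B_\gamma)^2,\qquad \Delta(B,\mathcal F)=\min_{\Gamma\in\mathcal F}\Delta(B,\Gamma).$$

Al-Qadhi et al. call $\Gamma$ *$(M,\eta)$-incompatible* with $B$ if $|B_e-\bar B_\gamma|>\eta$ for at least $M$ cells. This implies $\Delta(B,\Gamma)\ge m\eta^2M$.

### 2.2 Repeated Motif HSBM

Given the blocks, an RMHSBM is described by the ties it imposes.

**Definition 2.1 (RMHSBM pattern).** Take a rooted ordered tree whose leaves are the blocks. Give motif labels to some nodes, none an ancestor of another, so that nodes with the same label have subtrees of the same ordered shape. The associated pattern is the finest partition with the following ties.

1. All cells joining the subtrees of two given siblings are tied.
2. Cells in the same position in two subtrees with the same label are tied.
3. If two siblings have the same label, their cells to any given third sibling are tied.

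We write $\mathcal F_d$ for the family of all such patterns with at most $d$ classes.

A node with one child can be contracted unless it or its child is labeled, so $4K$ nodes suffice. Counting trees, leaf assignments and labels shows that the number of RMHSBM patterns is at most

$$4^{4K}\,K!\,(K+1)^{4K}=e^{O(K\log K)}.\tag{2}$$

Al-Qadhi et al. place all motifs at one depth. Our results also hold under that convention, because our lower bounds use only trees with two levels.

Sometimes the sizes and multiplicities of the motifs are part of the hypothesis.

**Definition 2.2 (Motif design).** Let $\sum_{j=1}^Jr_jk_j=K$. A *split* divides the blocks into metablocks, of which $r_j$ have type $j$ and contain $k_j$ blocks each. An *alignment* orders the blocks in each metablock. The family $\mathcal F(\mathbf r,\mathbf k)$ consists of the patterns for which some split and alignment satisfy the following.

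1. For each $j$, the $r_j$ cells in a given position inside the metablocks of type $j$ form a class.
2. All cells joining two given metablocks lie in one class.

Thus each motif is an unrestricted SBM, and any hierarchy above the metablocks is allowed.

## 3 Main Results

We test

$$H_0:\ B\in\mathcal B_v,\ \Delta(B,\mathcal F)=0\qquad\text{against}\qquad H_1:\ B\in\mathcal B_v,\ \Delta(B,\mathcal F)\ge t.$$

The *risk* of a test is the sum of its worst-case error probabilities under the two hypotheses. For $\alpha\in(0,1)$, the *minimax separation* $\Delta^*_\alpha(\mathcal F)$ is the infimum of those $t$ for which some test has risk at most $\alpha$.

### 3.1 Bias-Corrected Testing

Let $\widehat v_e=\frac{n_e}{n_e-1}\widehat B_e(1-\widehat B_e)$. An unbiased estimator of $\Delta(B,\Gamma)$ is

$$\widehat\Delta_\Gamma=\sum_{\gamma\in\Gamma}\sum_{e\in\gamma}\Big[n_e(\widehat B_e-\widehat B_\gamma)^2-\Big(1-\frac{n_e}{n_\gamma}\Big)\widehat v_e\Big].$$

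Our first result holds for arbitrary block sizes. It is proved in Appendix B.

**Theorem 3.1.** *There are universal constants $C_0,C_1$ with the following property. Let $\mathcal F$ be a nonempty family of patterns, each with at most $d$ classes, and put*

$$y=\log\frac{10}{\alpha},\qquad x=y+\log|\mathcal F|,\qquad \sigma=\min\Big\{\frac12,\ \sqrt v+\sqrt{\frac{y+2\log K}{m}}\Big\}.$$

*The test that rejects when*

$$\min_{\Gamma\in\mathcal F}\widehat\Delta_\Gamma>C_0\sigma^2(K\sqrt y+y)\tag{3}$$

*has risk at most $\alpha$ whenever $t\ge C_1\sigma^2\big(K\sqrt y+\sqrt{dx}+x\big)$.*

Taking $v=1/4$, and using (2) and $d\le K^2$, gives a direct comparison with (1).

**Corollary 3.2.** *Let $\mathcal F$ be a family of RMHSBM patterns. Consider alternatives with which every $\Gamma\in\mathcal F$ is $(M,\eta)$-incompatible, with no restriction on the entries of $B$. For a suitable sequence of levels, test (3) satisfies the following as $n\to\infty$.*

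1. *If $|\mathcal F|=1$ and $\eta^2M=\omega(K/m)$, both error probabilities tend to zero.*
2. *For arbitrary $\mathcal F$, the same holds if $\eta^2M=\omega\big(K^{3/2}\sqrt{\log K}/m\big)$.*
3. *For arbitrary $\mathcal F$, condition (1) makes both error probabilities at most $n^{-K^2}$ for large $n$.*

**Remark 3.3.** A finer analysis of BIC could not give these rates. BIC rejects $\Gamma$ when

$$2\sum_\gamma\sum_{e\in\gamma}n_e\operatorname{KL}(\widehat B_e\|\widehat B_\gamma)>(|\mathcal C|-|\Gamma|)\log\tbinom n2,$$

where KL is the divergence between Bernoulli laws. Suppose that all $B_e\in[1/4,3/4]$ and $|\Gamma|\le K^2/5$. Replacing $\widehat B_\gamma$ by $\bar B_\gamma$ can only increase the left side. Since $\operatorname{KL}(a\|b)\le(a-b)^2/(b(1-b))$, its mean is $O(\Delta(B,\Gamma)+K^2)$. By Markov's inequality, BIC retains $\Gamma$ with probability tending to one whenever $\Delta(B,\Gamma)=o(K^2\log n)$.

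### 3.2 Testing Against All Hierarchies

We prove optimality in the following setting, where $s$ and $v$ may depend on $K$.

**Assumption 3.4.** Every block has $s\ge3$ vertices, and $K\to\infty$. Either $v=1/4$ or $s^2v/\log K\to\infty$.

For a single pattern with at most $K^2/5$ classes, the classical argument then gives a minimax separation of order $vK$; see Appendix B. The next theorem treats the case in which the tree, the motifs and their alignment are all unknown. Its proof is in Appendix D.

**Theorem 3.5.** *Under Assumption 3.4, for every $\alpha\in(0,1)$ there is $c_\alpha>0$ such that, for all large $K$ and all $d$ with $\log^2K\le d\le K^2/5$,*

$$c_\alpha\ \le\ \frac{\Delta^*_\alpha(\mathcal F_d)}{v\big(K\log K+\sqrt{dK\log K}\big)}\ \le\ C.$$

*Here $C$ is universal, and test (3) attains the upper bound.*

Some upper limit on $d$ is necessary, since the unrestricted SBM is itself an RMHSBM with $K(K+1)/2$ parameters.

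### 3.3 The Sharp Threshold for Repeated Motifs

For a fixed number of large metablocks, the constant can be identified. The proof is in Appendix E.

**Theorem 3.6.** *Fix $J$ and $r_1,\dots,r_J\ge1$, not all equal to one. Suppose that Assumption 3.4 holds and that every $k_j/K$ is bounded away from zero. Put*

$$\Psi=\sqrt{2\log K}\,\sum_{j=1}^J\frac{r_j-1}{\sqrt{r_j}}\,k_j^{3/2}.$$

*Then, for every $\alpha\in(0,1)$,*

$$\Delta^*_\alpha\big(\mathcal F(\mathbf r,\mathbf k)\big)=(1+o(1))\,v\Psi,$$

*and test (3) attains this separation. The same holds for every subfamily of $\mathcal F(\mathbf r,\mathbf k)$ that contains a pattern for each alignment of some fixed split.*

The minimax risk therefore tends to zero at separation $(1+\varepsilon)v\Psi$, and to one at $(1-\varepsilon)v\Psi$. By the last sentence of the theorem, revealing the metablocks, their types and the tree above them does not change the threshold to first order. Its leading term is due entirely to the unknown alignment.

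## 4 Examples

We evaluate the thresholds under Assumption 3.4. The first two examples are the simulation designs of Al-Qadhi et al. (2025), with the number of blocks allowed to grow.

**Two hemispheres.** One motif with $K/2$ blocks occurs twice. With the correspondence between regions unknown, the minimax separation is

$$(1+o(1))\,\frac{v}{\sqrt8}\,K^{3/2}\sqrt{\log K}.$$

Supplying the correspondence lowers it to order $vK$.

**Three motifs.** Seven metablocks of $K/7$ blocks carry motifs with multiplicities $3,2,2$. The minimax separation is

$$(1+o(1))\,\frac{2+\sqrt{8/3}}{7^{3/2}}\,vK^{3/2}\sqrt{\log K}.$$

**Binary trees.** Let $\mathcal F$ consist of the patterns of all binary trees without motif labels. Each has $2K-1$ classes, so Theorem 3.1 gives separation $O(vK\log K)$. The null models constructed in Appendix D.2 all fit binary trees, so this order is optimal.

## 5 Discussion and Conclusion

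Searching over all hierarchies raises the minimax separation by a factor of order between $\log K$ and $\sqrt{K\log K}$, depending on the number of parameters. Even the larger factor leaves the separation below what BIC needs for one given hierarchy.

The families $\mathcal F_d$ and $\mathcal F(\mathbf r,\mathbf k)$ are invariant under relabeling the blocks. Test (3) can therefore be run on estimated blocks. Each error probability increases by at most the probability that the estimated partition of the vertices is wrong.

Several questions remain open. We have not determined the constant in Theorem 3.5, and our lower bounds assume equal block sizes. We have not treated blocks that cannot be recovered exactly. Finally, our results are information-theoretic. The statistic is quick to compute for one pattern, but we have no efficient algorithm for the minimum in (3).

# Appendix

The constant $C$ may change from line to line. We write $\mathbb E[W;\mathcal E]$ for $\mathbb E[W\mathbf 1_{\mathcal E}]$.

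## A Supporting results

We use the following form of Chernoff's bound (Boucheron et al., 2013, Section 2.4). If $\mathbb E[e^{\lambda W};\mathcal E]\le\exp\{a\lambda^2/(2(1-b\lambda))\}$ for $0\le\lambda<1/b$, then

$$\mathbb P\big(\mathcal E,\ W>\sqrt{2ax}+bx\big)\le e^{-x}\qquad(x>0).\tag{4}$$

**Lemma A.1.** *Let the $Z_e$ be independent. Let $\mathcal E_e$ be an event determined by $Z_e$, and suppose that*

$$\mathbb E[e^{\lambda Z_e};\mathcal E_e]\le e^{\sigma^2\lambda^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{5}$$

*Put $\mathcal E=\bigcap_e\mathcal E_e$. Let $a$ be a vector, and let $H$ be a symmetric matrix with zero diagonal and operator norm at most one. For $x>0$,*

$$\mathbb P\big(\mathcal E,\ \langle a,Z\rangle>\sigma\|a\|\sqrt{2x}\big)\le e^{-x},\qquad \mathbb P\big(\mathcal E,\ Z^\top HZ>2\sigma^2(\|H\|_F\sqrt x+x)\big)\le e^{-x}.$$

*Proof.* The first bound follows from (5) and Chernoff's bound. For the second, scale so that $\sigma=1$. The form $Z^\top HZ$ is affine in each coordinate. By (5), we can replace the coordinates one at a time by standard Gaussians, dropping their indicators, without decreasing the exponential moment. The eigenvalues $h_i$ of $H$ sum to zero. Hence, for $0\le\lambda<1/2$,

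$$\log\mathbb E[e^{\lambda Z^\top HZ};\mathcal E]\le\sum_i\Big(-\tfrac12\log(1-2\lambda h_i)-\lambda h_i\Big)\le\frac{\lambda^2\|H\|_F^2}{1-2\lambda}.$$

Now apply (4). ∎

**Lemma A.2.** *Let $B\in\mathcal B_v$, take $\sigma,y$ as in Theorem 3.1, and put*

$$Z_e=\sqrt{n_e}(\widehat B_e-B_e),\qquad U_e=Z_e^2-\widehat v_e.$$

*There are events $\mathcal E_e$ satisfying (5) with $\mathbb P(\mathcal E^c)\le2e^{-y}$. Moreover, for $a\in[-1,1]^{\mathcal C}$ and $x>0$,*

$$\mathbb P\Big(\mathcal E,\ \sum_ea_eU_e>C\sigma^2(\|a\|\sqrt x+x)\Big)\le e^{-x}.$$

*Proof.* If $\sigma=1/2$, take $\mathcal E_e$ to be the whole space. Then (5) is Hoeffding's lemma, and $\widehat v_e\le2\sigma^2$.

Otherwise, put $L=y+2\log K$ and $t_0=\sqrt{2vL}+L/(3\sqrt m)$, and let $\mathcal E_e=\{|Z_e|\le t_0\}$. Note that $v+t_0/\sqrt m\le\sigma^2$. Bernstein's bound states that

$$\log\mathbb Ee^{\lambda Z_e}\le\frac{v\lambda^2}{2(1-|\lambda|/(3\sqrt m))}\qquad(|\lambda|<3\sqrt m).$$

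With (4), it gives $\mathbb P(\mathcal E^c)\le2K^2e^{-L}=2e^{-y}$. If $|\lambda|\le2t_0/\sigma^2$, then $1-|\lambda|/(3\sqrt m)\ge v/\sigma^2$, which proves (5). For larger $|\lambda|$, (5) follows from $|\lambda|t_0\le\sigma^2\lambda^2/2$. On $\mathcal E_e$ we again have $\widehat v_e\le2(v+t_0/\sqrt m)\le2\sigma^2$.

In both cases, writing $\epsilon_i$ for the centered edge indicators in cell $e$,

$$U_e=\frac1{n_e-1}\sum_{i\ne j}\epsilon_i\epsilon_j.$$

Thus $\mathbb EU_e=0$ and $\mathbb EU_e^2\le4\sigma^4$. Integrating (5) over a Gaussian $\lambda$ gives $\mathbb E[e^{Z_e^2/(4\sigma^2)};\mathcal E_e]\le\sqrt2$. Since $|U_e|\le Z_e^2+2\sigma^2$ on $\mathcal E_e$, it follows that $\mathbb E[e^{|U_e|/(4\sigma^2)};\mathcal E_e]\le C$.

Apply the pointwise inequality

$$e^w\mathbf 1_{\mathcal E_e}\le1+w+\tfrac12w^2\big(1+e^{|w|}\mathbf 1_{\mathcal E_e}\big)$$

with $w=\lambda U_e$. It gives $\mathbb E[e^{\lambda U_e};\mathcal E_e]\le e^{C\sigma^4\lambda^2}$ for $|\lambda|\le1/(8\sigma^2)$. Independence and (4) finish the proof. ∎

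For a pattern $\Gamma$, let $\Pi=\Pi_\Gamma$ be the orthogonal projection onto the span of the vectors $(\sqrt{n_e}\,\mathbf 1\{e\in\gamma\})_e$, for $\gamma\in\Gamma$. Let $H_\Gamma$ be $\Pi$ with its diagonal set to zero, and put $\theta_e=\sqrt{n_e}B_e$. Then

$$\Delta(B,\Gamma)=\|(I-\Pi)\theta\|^2,\qquad \Pi_{ee}=\frac{n_e}{n_\gamma},\qquad \|H_\Gamma\|\le1,\qquad \|H_\Gamma\|_F^2+\sum_e\Pi_{ee}^2=|\Gamma|.\tag{6}$$

**Lemma A.3.** *Let $B_e=p+\delta_e\xi_e$, where the $\xi_e$ are independent uniform signs and $\kappa_e:=n_e\delta_e^2\le\kappa$. Let $\mathcal F$ contain $e^{O(K\log K)}$ patterns, each with at most $d$ classes. With probability tending to one as $K\to\infty$, every $\Gamma\in\mathcal F$ satisfies*

$$\Delta(B,\Gamma)\ge\sum_e(1-\Pi_{ee})\kappa_e-C\kappa\big(\sqrt{dK\log K}+K\log K\big).$$

*Proof.* Put $\zeta_e=\sqrt{n_e}\,\delta_e\xi_e$. A constant matrix fits every pattern, so

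$$\Delta(B,\Gamma)=\sum_e(1-\Pi_{ee})\kappa_e-\zeta^\top H_\Gamma\zeta.$$

Apply Lemma A.1 with $\sigma^2=\kappa$ and $x=\log(K|\mathcal F|)$, and take a union bound. ∎

All our lower bounds compare two priors on $\mathcal B_v$. Suppose that the first is supported on $H_0$ and the second gives $H_1$ probability $1-o(1)$. Then every test satisfies

$$\text{risk}\ge1-\operatorname{TV}(\mathsf P,\mathsf Q)-o(1),\tag{7}$$

where $\mathsf P$ and $\mathsf Q$ are the two marginal laws of the cell counts, which are sufficient statistics.

Let $p_v\le1/2$ solve $p_v(1-p_v)=v$, so that $v\le p_v\le2v$. Our priors take values in $[0,p_v]$. Assumption 3.4 implies that $s^2v\ge1$ for large $K$, and that $\sigma^2=(1+o(1))v$ for fixed $\alpha$.

## B Proof of Theorem 3.1

Expanding $\|(I-\Pi)(\theta+Z)\|^2$ gives

$$\widehat\Delta_\Gamma=\Delta(B,\Gamma)+2\langle(I-\Pi)\theta,Z\rangle+\sum_e(1-\Pi_{ee})U_e-Z^\top H_\Gamma Z.\tag{8}$$

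Under $H_0$, choose $\Gamma\in\mathcal F$ with $(I-\Pi)\theta=0$. The first two terms vanish. By Lemmas A.1 and A.2, the last two sum to at most $C_0\sigma^2(K\sqrt y+y)$, except with probability $4e^{-y}$.

Under $H_1$, apply Lemma A.2 to $-\sum_eU_e$ at level $y$. This sum does not depend on $\Gamma$, so it needs no union bound. Bound the linear term, $\sum_e\Pi_{ee}U_e$ and $Z^\top H_\Gamma Z$ at level $x$ for each $\Gamma$, using (6). Except with probability $6e^{-y}$, every $\Gamma\in\mathcal F$ satisfies

$$\begin{aligned}\widehat\Delta_\Gamma&\ge\Delta(B,\Gamma)-2\sigma\sqrt{2x\,\Delta(B,\Gamma)}-C\sigma^2\big(K\sqrt y+\sqrt{dx}+x\big)\\&\ge\tfrac12\Delta(B,\Gamma)-C'\sigma^2\big(K\sqrt y+\sqrt{dx}+x\big).\end{aligned}$$

For large $C_1$, this exceeds the critical value in (3). The risk is at most $10e^{-y}=\alpha$. ∎

We also record the classical lower bound for one pattern with at most $K^2/5$ classes, under Assumption 3.4. Let $s^2\delta^2=av/K$ and $p=p_v-\delta$. Compare the constant matrix $p$ with the matrix having independent entries $p\pm\delta$ off the diagonal and $p$ on it. The likelihood ratio has second moment at most $\cosh(2a/K)^{K^2/2}\le e^{a^2}$. Lemma A.3 gives $\Delta(B,\Gamma)\ge avK/4$ with probability tending to one. For small $a=a(\alpha)$, (7) yields $\Delta^*_\alpha(\{\Gamma\})\ge avK/4$.

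## C Indistinguishability of repeated and independent motifs

Let $P_+$ and $P_-$ be strictly positive laws on a finite set. Put

$$Q=\frac{P_++P_-}2,\qquad g=\frac{P_+-P_-}{P_++P_-},\qquad \rho=\mathbb E_Qg^2,\qquad h^2=\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2.$$

Then $P_\pm=(1\pm g)Q$ and $\mathbb E_Qg=0$. Also $\rho\le h^2$, because $(\sqrt a+\sqrt b)^2\le2(a+b)$.

In this appendix, $e$ ranges over the $N=\binom k2$ two-element subsets of $[k]$. Draw independent uniform signs $\xi_e$ and independent uniform permutations $\pi_1,\dots,\pi_r$ of $[k]$. Given these, draw $X^a_{\pi_a(e)}\sim P_{\xi_e}$ independently over $a$ and $e$. Let $\mathsf P$ be the law of $X$. Let $\mathsf Q=Q^{\otimes rN}$, which is the law obtained when each copy has its own independent signs.

**Proposition C.1.** *Suppose that $h^2\le\lambda$ and $k\to\infty$.*

*(a) If $\lambda^2\le\log k/(8rk)$, then $\operatorname{KL}(\mathsf P\|\mathsf Q)\le Cr\log k/k$ for large $k$, uniformly in $r\ge2$.*

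*(b) Fix $r\ge2$ and $\varepsilon\in(0,1)$, and let $\lambda^2=(1-\varepsilon)8\log k/(rk)$. If $Q(|g|>\epsilon_k)=o(1/k)$ for some $\epsilon_k\to0$, then $\operatorname{TV}(\mathsf P,\mathsf Q)\to0$.*

Part (b) is the analogue of Theorem 2 of Ameen and Hajek (2026a). The proof combines a truncated second moment, as in Wu et al. (2023), with spanning-tree counting, as in Vassaux and Massoulié (2025). It uses an overlap condition of the form found in Niles-Weed and Zadik (2020). Part (a) reveals the earlier alignments before adding a copy, an idea used by Ameen and Hajek (2026b). It also counts unlabeled graphs as in Mao et al. (2024).

We begin with a combinatorial lemma. Let $\varphi_1,\dots,\varphi_r$ be independent uniform permutations of $[k]$, and define

$$\mathcal M_z(\varphi)=\mathbb E_{\xi,\xi'}\prod_{a,e}\big(1+z\,\xi_e\xi'_{\varphi_a(e)}\big),$$

where $\xi'$ is an independent copy of $\xi$. Let $t_{ab}$ be the fraction of points at which $\varphi_a$ and $\varphi_b$ agree. Let $t$ be the mean edge weight of a maximum spanning tree on $[r]$ with weights $t_{ab}$. Put

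$$c=\binom r2^{-1}\sum_{a<b}t_{ab}^2,\qquad f=(r-1)kt.$$

Note that $f$ is an integer.

**Lemma C.2.** *Fix $r\ge2$ and $A>0$.*

*(i) There is $R=R(\varphi)\ge0$, with $R\le C\log^2k$ and $\mathbb Ee^{2R}\to1$, such that*

$$\mathcal M_z\le\exp\Big\{z^2N\binom r2c+R\Big\}\qquad\text{for }0\le z\le\sqrt{A\log k/k}.$$

*(ii) We have $c\le2t^2$ and $2c/(1+c)\le t$.*

*(iii) We have $\mathbb P(f=j)\le r^{r+j}/j!$ and $\mathbb E\,k^{\min\{Af^2/k,\ f/4\}}\to1$.*

*Proof.* (i) Form a bipartite multigraph by joining $e$ on the left to $\varphi_a(e)$ on the right with an edge of color $a$. Expanding the product shows that $\mathcal M_z$ is the sum of $z^{|F|}$ over edge sets $F$ with all degrees even. Every such set is an edge-disjoint union of cycles. Hence $\log\mathcal M_z$ is at most the sum of $z^{\text{length}}$ over all cycles.

A 2-cycle gives a pair fixed by $\varphi_b^{-1}\varphi_a$ for some $a<b$. A 4-cycle gives a pair fixed by $\varphi_{b'}^{-1}\varphi_{a'}\varphi_b^{-1}\varphi_a$, where $\{a,a'\}\cap\{b,b'\}=\emptyset$. Either some letter occurs just once in this word, in which case the word is a uniform permutation, or the word is $(\varphi_b^{-1}\varphi_a)^2$.

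Let $D\le k$ be the largest number of cycles of any of these finitely many uniform permutations. A pair fixed by a permutation consists of two fixed points or is a cycle of length two. Therefore the multigraph has at most $N\sum_{a<b}t_{ab}^2+CD$ cycles of length two.

For a 4-cycle, both points of the pair lie in cycles of length at most four of one of the uniform permutations. So there are at most $CD^2$ cycles of length four. For $j\ge3$, there are at most $Nr^{2j}$ cycles of length $2j$.

These counts allow us to take $R=C(D\log^2k+\log^3k)/k$. A uniform permutation satisfies $\mathbb E2^{\#\text{cycles}}=k+1$, so $\mathbb E2^D\le Ck$. Jensen's inequality now gives $\mathbb Ee^{2R}\to1$.

(ii) Put $q=r-1$, and let $t_1\ge\dots\ge t_q$ be the tree weights, with sum $S=qt$. Suppose that exactly $j$ of them exceed $u$. These edges form a spanning forest of the graph $\{t_{ab}>u\}$, which therefore has at most $\binom{j+1}2$ edges. Integrating against $2u\,du$ gives $\sum_{a<b}t_{ab}^2\le\sum_jj\,t_j^2$. Since $\sum_j(2j-1)t_j^2\le S^2$,

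$$q(q+1)c\le S^2+\sum_jt_j^2.$$

This implies $c\le2t^2$.

Next put $w=q-S$. The inequalities $t_j^2\le t_j$ and $\sum_j(1-t_j)^2\le w^2$ give $\sum_jt_j^2\le S-(w-w^2)_+$. Also $(S+1)(q+w)=q(q+1)+w-w^2$. Consequently,

$$q(q+1)\,c\,(q+w)\le q(q+1)S+S(w-w^2)-(q+w)(w-w^2)_+\le q(q+1)S.$$

Since $q+w=q(2-t)$, this says that $c(2-t)\le t$, as required.

(iii) Along a fixed spanning tree, the permutations $\varphi_b^{-1}\varphi_a$ are independent and uniform. Each has at least $i$ fixed points with probability at most $1/i!$. Summing over the $r^{r-2}$ trees and over the ways of dividing $j$ among their edges gives the first claim.

For the second claim, the variable is uniformly $1+o(1)$ on $\{f\le k^{1/3}\}$. The complement contributes at most $r^r\sum_{j>k^{1/3}}(erk^{-1/12})^j=o(1)$. ∎

*Proof of Proposition C.1(a).* Define

$$\Phi(z)=\mathbb E\prod_O(1+z^{|O|}),$$

where $O$ ranges over the orbits on pairs of a uniform permutation. This equals $\mathbb E\mathcal M_{\sqrt z}$ in the case of two permutations, where $c=t^2$ and $f\le k$. For $z_0=\log k/(4k)$, Lemma C.2 and Cauchy–Schwarz give

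$$\Phi(z_0)^2\le\mathbb Ek^{f^2/(4k)}\;\mathbb Ee^{2R}\to1.$$

By Burnside's lemma, the coefficient of $z^j$ in $\Phi$ counts unlabeled graphs with $k$ vertices and $j$ edges. Such a graph has at most $2j$ nonisolated vertices, so the coefficient is at most $(2ej)^j$. For $z\le z_0/2$, splitting the sum at $j_0=\lceil\log_2k\rceil$ gives

$$\Phi(z)-1\le\sum_{j=1}^{j_0}(2ejz_0)^j+2^{-j_0}\Phi(z_0)\le\frac{C\log k}k.\tag{9}$$

Now condition on $(X^b,\pi_b)_{b<a}$. The signs remain independent, with conditional means $w_e$. As random variables, the $w_e$ are i.i.d. and centered. Apply the inequality $\rho\le h^2$ to the laws $P_\pm^{\otimes(a-1)}$. Squared Hellinger distance is subadditive over products, so $\omega:=\mathbb Ew_e^2\le r\lambda$.

The conditional density of $X^a$ with respect to $Q^{\otimes N}$ is $\mathbb E_\pi\prod_e\big(1+w_eg(X^a_{\pi(e)})\big)$. Its second moment, averaged over $w$, is

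$$\mathbb E_\varphi\mathbb E_w\prod_e\big(1+\rho\,w_ew_{\varphi(e)}\big)=\Phi(\rho\omega).$$

Indeed, on each orbit only the empty and the full product have nonzero mean.

We have $\rho\omega\le r\lambda^2\le z_0/2$. By convexity, the inequality $\operatorname{KL}\le\chi^2$ and (9), each of the $r$ terms in the chain rule for $\operatorname{KL}(\mathsf P\|\mathsf Q)$ is at most $C\log k/k$. ∎

*Proof of Proposition C.1(b).* Put

$$\mu=\tfrac12\binom r2N\lambda^2\le(1-\varepsilon)(r-1)k\log k.$$

For $0\le\beta\le1$, define

$$\ell_\beta(x_1,\dots,x_r)=\tfrac12\sum_{\xi=\pm1}\prod_a\big(1+\sqrt\beta\,\xi g(x_a)\big),\qquad L_{\pi,\beta}=\prod_e\ell_\beta\big(X^1_{\pi_1(e)},\dots,X^r_{\pi_r(e)}\big).$$

The likelihood ratio is $L=\mathbb E_\pi L_{\pi,1}$. With $\varphi_a=(\pi_a')^{-1}\pi_a$,

$$\mathbb E_{\mathsf Q}L_{\pi,\beta}L_{\pi',\beta}=\mathcal M_{\beta\rho}(\varphi).\tag{10}$$

Let $\vartheta=\varepsilon/192$. Choose a finite set $\mathcal G\subset[0,1)$ that comes within $\vartheta$ of every point of $[0,1]$. We truncate to the event

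$$\Omega_\pi=\big\{L_{\pi,1}\le e^{((1-\beta)^2+2\vartheta)\mu}L_{\pi,\beta}\ \text{ for all }\beta\in\mathcal G\big\}.$$

*The truncation loses little mass.* Fix $\beta\in\mathcal G$, and put $\psi(u)=u^{1+\vartheta}-1-(1+\vartheta)(u-1)$. Under $Q^{\otimes r}$, both $\ell_1$ and $\ell_\beta$ have mean one, and

$$\mathbb E\,\ell_1^{1+\vartheta}\ell_\beta^{-\vartheta}=1+\mathbb E\,\ell_\beta\psi(\ell_1/\ell_\beta),\qquad \mathbb E(\ell_1-\ell_\beta)^2=\sum_{j\ge1}\binom r{2j}(1-\beta^j)^2\rho^{2j}.$$

When all $|g(x_a)|\le\epsilon_k$, Taylor's theorem gives

$$\ell_\beta\psi(\ell_1/\ell_\beta)=(1+o(1))\tfrac12\vartheta(1+\vartheta)(\ell_1-\ell_\beta)^2.$$

The complementary event has probability $o(\lambda^2)$. The left side is bounded there, because $\ell_\beta\ge(1-\sqrt\beta)^r$ and $\ell_1,\ell_\beta\le2^r$. Hence

$$\mathbb E_{\mathsf P}\big[(L_{\pi,1}/L_{\pi,\beta})^\vartheta\mid\pi\big]\le\exp\big\{\vartheta(1+\vartheta)(1-\beta)^2\mu+o(\mu)\big\}.$$

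Markov's inequality yields $\mathsf P(\Omega_\pi^c\mid\pi)\le|\mathcal G|e^{-(\vartheta^2-o(1))\mu}\to0$. Therefore $\widetilde L=\mathbb E_\pi[L_{\pi,1}\mathbf 1_{\Omega_\pi}]$ satisfies $\mathbb E_{\mathsf Q}\widetilde L\to1$.

*The second moment.* Write $\mathbb E_{\mathsf Q}\widetilde L^2=\mathbb E_{\pi,\pi'}V$, where $V=\mathbb E_{\mathsf Q}[L_{\pi,1}L_{\pi',1};\Omega_\pi\cap\Omega_{\pi'}]$.

If $t\le1/32$, drop the truncation. By (10) and Lemma C.2,

$$V\le e^{2\mu c+R}\le k^{4tf}e^R.$$

Here $8tf\le\min\{8f^2/k,f/4\}$. Cauchy–Schwarz and Lemma C.2 show that this region contributes at most $1+o(1)$.

If $t>1/32$, choose $\beta\in\mathcal G$ within $\vartheta$ of $1/(1+c)$. Then

$$(1-\beta)^2+\beta^2c=\frac c{1+c}+(1+c)\Big(\beta-\frac1{1+c}\Big)^2\le\frac t2+\vartheta.$$

The two truncations and (10) give

$$V\le\exp\big\{2\mu\big((1-\beta)^2+2\vartheta+\beta^2c\big)+R\big\}\le e^{\mu(t+6\vartheta)+R}\le k^{(1-\varepsilon^2)f}e^R,$$

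where we used $6\vartheta\le\varepsilon t$. For $k/32<j\le rk$, Lemma C.2(iii) gives $\mathbb P(f=j)\le k^{-j}e^{O(k)}$. Since $R\le C\log^2k$, this region contributes $o(1)$.

Thus $\widetilde L\to1$ in $L^2(\mathsf Q)$. As $\widetilde L\le L$ and $\mathbb E_{\mathsf Q}L=1$, we conclude that $\mathbb E_{\mathsf Q}|L-1|\to0$. ∎

It remains to check the hypotheses for binomial laws.

**Lemma C.3.** *Suppose that $s^2v\ge1$, that $s^2\delta^2=v\lambda_0$ with $\lambda_0\to0$, and that $p=p_v-o(v)$. For $P_\pm=\operatorname{Binom}(s^2,p\pm\delta)$,*

$$h^2\le(1+o(1))\lambda_0,\qquad Q\big(|g|>\lambda_0^{1/4}\big)\le2\exp\big(-\lambda_0^{-1/4}/C\big).$$

*Proof.* We have $\delta/v\le\sqrt{\lambda_0}$, so $u(1-u)=(1+o(1))v$ throughout $[p-\delta,p+\delta]$. For one trial, the squared Hellinger distance is at most

$$\big(\arcsin\sqrt{p+\delta}-\arcsin\sqrt{p-\delta}\big)^2=(1+o(1))\delta^2/v.$$

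Subadditivity proves the first claim.

Next, $g=\tanh(\Lambda/2)$ with $\Lambda=\log(P_+/P_-)$. Under either law, $\Lambda$ is a sum of $s^2$ independent terms bounded by $O(\delta/v)=O(\sqrt{\lambda_0})$. Its mean and variance are $O(s^2\delta^2/v)=O(\lambda_0)$. Bernstein's inequality proves the second claim. ∎

## D Proof of Theorem 3.5

The upper bound follows from Theorem 3.1 and (2).

For the lower bound, consider a tree with two levels. Its root has several copies of one $k$-block motif as children. Each remaining block is a further child, and these are copies of a one-block motif. By Definition 2.1, the pattern has at most

$$\binom{k+1}2+4\tag{11}$$

classes. We treat two ranges of $d$, separated by a large constant $A=A(\alpha)$.

### D.1 The case $d\ge AK\log K$

Put

$$k=\min\big\{\lfloor\sqrt{3d/2}\rfloor,\lfloor K/2\rfloor\big\},\qquad r=\lfloor K/k\rfloor,\qquad N=\binom k2.$$

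Then $r\ge2$, $K/2\le rk\le K$ and $k\asymp\sqrt d$. The quantity (11) is at most $d$ for large $K$. Since $d\le K^2/5$, we also have $d\le(4/5+o(1))rN$.

Let $\lambda_0^2=\log k/(16rk)$, and set $\kappa=s^2\delta^2=v\lambda_0$ and $p=p_v-\delta$. Fix $r$ metablocks of $k$ blocks. Give their off-diagonal cells probabilities $p\pm\delta$, and give all other cells probability $p$. Under the null prior, the metablocks carry independently permuted copies of one uniform array of signs. Under the alternative prior, all signs are independent.

The null prior is supported on $H_0$. Lemma C.3 and Proposition C.1(a) give

$$\operatorname{KL}(\mathsf P\|\mathsf Q)\le\frac{CK\log K}d\le\frac CA.$$

For large $A$, Pinsker's inequality gives $\operatorname{TV}(\mathsf P,\mathsf Q)\le(1-\alpha)/2$.

Under the alternative prior, use Lemma A.3 and $\sum_e\Pi_{ee}\le d$. For large $A$, with probability tending to one,

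$$\Delta(B,\mathcal F_d)\ge\kappa\big(rN-d-Cd/\sqrt A\big)\ge\frac{\kappa rN}{10}\asymp v\sqrt{dK\log K}.$$

In this range $K\log K\le\sqrt{dK\log K}$, so (7) proves the lower bound.

### D.2 The case $\log^2K\le d<AK\log K$

It suffices to prove a lower bound of order $vK\log K$. We now hide the metablocks themselves, using the second moment method for planted partitions (see Banks et al., 2016). Put

$$b=\lceil\log K\rceil,\qquad K'=b\lfloor K/b\rfloor,\qquad u=\frac{b-1}{K'-1},\qquad E_0=u\binom{K'}2=\frac{K'(b-1)}2.$$

Let $G$ be a random graph on the first $K'$ blocks. Under the null prior, it is the union of the cliques of a uniform partition into sets of size $b$. Under the alternative prior, its edges are independent with probability $u$. Set

$$B_e=p+\delta\,\mathbf 1\{e\in G\},\qquad p=p_v/2,\qquad s^2\delta^2=v/16.$$

Then $\delta\le v/4$, so $B\in\mathcal B_v$. By (11) with $k=b$, the null prior is supported on $H_0$.

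*The marginal laws are close.* Let $P_i=\operatorname{Binom}(s^2,p+i\delta)$ for $i=0,1$, and let $Q=(1-u)P_0+uP_1$. Since $p(1-p)\ge v/2$,

$$\chi:=\sum\frac{(P_1-P_0)^2}Q\le\frac{e^{1/8}-1}{1-u}\le\frac14.$$

Let $G,G'$ be independent draws from the null prior, and put $W=|G\cap G'|$. The second moment of $d\mathsf P/d\mathsf Q$ is the expectation of

$$\prod_e\big(1+\chi(\mathbf 1\{e\in G\}-u)(\mathbf 1\{e\in G'\}-u)\big),$$

where $e$ ranges over the $\binom{K'}2$ pairs. Exactly $2(E_0-W)$ pairs lie in just one of the graphs. The product is therefore at most

$$(1+\chi)^We^{-2\chi u(1-u)(E_0-W)+\chi uE_0}\le(1+\chi')^We^{-\chi uE_0+o(1)}.\tag{12}$$

Here $1+\chi'=(1+\chi)e^{2\chi u}$, so $\chi'=\chi+O(u)\le1/2$. We also used $u^2E_0\to0$.

Given $G$, we have $\mathbb E(1+\chi')^W=\sum_{F\subseteq G}\chi'^{|F|}\,\mathbb P(F\subseteq G')$. Suppose that the edge set $F$ covers $w$ vertices and has $j$ components. Generate $G'$ by placing the vertices at random in $K'$ slots, grouped in sets of size $b$. If $F\subseteq G'$, the first vertex of each component has at most $K'$ possible slots, and each later vertex has at most $b-1$. Hence

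$$\mathbb P(F\subseteq G')\le\frac{K'^j(b-1)^{w-j}}{K'(K'-1)\cdots(K'-w+1)}\le u^{w-j}e^{w^2/K'}.$$

The last step uses $\sum_{i<w}-\log(1-i/K')\le K'\int_0^{w/K'}-\log(1-z)\,dz\le w^2/K'$. Separating the cases $w\le K'^{1/3}$ and $w>K'^{1/3}$ gives

$$e^{w^2/K'}\le e^{K'^{-1/3}}+e^{2w-K'^{1/3}}.\tag{13}$$

For $z\in\{1,e^2\}$, the weight $\chi'^{|F|}u^{w-j}z^w$ is multiplicative over components. Its sum over all $F\subseteq G$ is thus at most the exponential of its sum over nonempty connected $F$.

Single edges contribute $z^2\chi'uE_0$ to the latter sum. A connected $F$ on $w\ge3$ vertices has at most $Kb^{w-1}$ possible vertex sets. For each of them, the sum of $\chi'^{|F|}$ is at most $(1+\chi')^{\binom w2}\le e^{b(w-1)/4}$. These terms contribute at most

$$zK\sum_{w\ge3}\big(zbue^{b/4}\big)^{w-1}=O\big(K^{-1/2}\log^4K\big).$$

Since $uE_0=O(\log^2K)$, (13) now gives $\mathbb E(1+\chi')^W\le(1+o(1))e^{\chi'uE_0}$. By (12), the second moment is $1+o(1)$. Thus $\operatorname{TV}(\mathsf P,\mathsf Q)\to0$.

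*The alternative is far from every pattern.* Under the alternative prior, $3E_0/4\le|G|\le5E_0/4$ with probability tending to one. Suppose that this holds and that $\Delta(B,\Gamma)<s^2\delta^2E_0/16$ for some $\Gamma\in\mathcal F_d$.

Let $T$ be the set of pairs among the first $K'$ blocks whose class has $\bar B_\gamma>p+\delta/2$. Each pair in $T\triangle G$ contributes at least $s^2\delta^2/4$ to $\Delta(B,\Gamma)$. Hence $|T\triangle G|<E_0/4$, which implies $|T|\le3E_0/2$ and $|T\cap G|\ge E_0/2$.

There are at most $2^d|\mathcal F_d|=e^{O(K\log K)}$ possible sets $T$. For each fixed $T$ of size at most $3E_0/2$,

$$\mathbb P\big(|T\cap G|\ge E_0/2\big)\le2^{|T|}u^{E_0/2}\le(8u)^{E_0/2}=e^{-\Omega(K\log^2K)}.$$

A union bound shows that $\Delta(B,\mathcal F_d)\ge vE_0/256\asymp vK\log K$ with probability tending to one. By (7), the proof is complete. ∎

## E Proof of Theorem 3.6

Note that $\Psi\asymp K^{3/2}\sqrt{\log K}$ and $|\mathcal F(\mathbf r,\mathbf k)|=e^{O(K\log K)}$.

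**Upper bound.** As in Appendix B, the probability of a false rejection is at most $4e^{-y}$. Under the alternative, we refine the bounds on (8). Write

$$H_\Gamma=H^{(0)}+\sum_{j=1}^JH^{(j)},$$

where $H^{(0)}$ acts on cells between metablocks and $H^{(j)}$ acts on cells inside metablocks of type $j$. Each bound below holds simultaneously for all $\Gamma$ on the event $\mathcal E$ of Lemma A.2, apart from an event of probability $o(1)$.

There are $e^{O(K)}$ choices of the split and of the ties between metablocks. Since the blocks have equal size, these choices determine $H^{(0)}$ and the diagonal of $\Pi$. Lemmas A.1 and A.2, at a level of order $K$, give

$$-\sum_e(1-\Pi_{ee})U_e+Z^\top H^{(0)}Z\le CvK^{3/2}=o(v\Psi).$$

If $r_j=1$, then $H^{(j)}=0$. Otherwise,

$$\|H^{(j)}\|_F^2=\Big(1-\frac1{r_j}\Big)\binom{k_j+1}2.$$

Reordering all copies of a motif in the same way does not change $H^{(j)}$. This matrix therefore takes at most $e^{O(K)}(k_j!)^{r_j-1}$ values. Lemma A.1 at level $(r_j-1)k_j\log K+CK$ gives

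$$Z^\top H^{(j)}Z\le(1+o(1))\,v\sqrt{2\log K}\,\frac{r_j-1}{\sqrt{r_j}}\,k_j^{3/2}.$$

Bounding the linear term at a level of order $K\log K$, we obtain

$$\widehat\Delta_\Gamma\ge\Delta(B,\Gamma)-C\sqrt{v\,\Delta(B,\Gamma)K\log K}-(1+o(1))v\Psi.$$

If $\Delta(B,\Gamma)\ge(1+\varepsilon)v\Psi$, the right side is at least $\varepsilon v\Psi/2$ for large $K$. This exceeds the critical value in (3), which is $O(vK)$. The risk is at most $6e^{-y}+o(1)\le\alpha$. The argument applies equally to any subfamily.

**Lower bound.** Fix $\varepsilon\in(0,1)$ and a split all of whose alignments are represented in the family. Put

$$a=(1-\varepsilon)\,v\sqrt{8\log K},\qquad s^2\delta_j^2=\frac a{\sqrt{r_jk_j}},\qquad p=p_v-\max_j\delta_j.$$

Give the off-diagonal cells inside metablocks of type $j$ probabilities $p\pm\delta_j$, and give all other cells probability $p$. Under the null prior, metablocks of the same type carry independently permuted copies of one uniform sign array, independently across types. Under the alternative prior, all signs are independent.

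The null prior is supported on $H_0$. For a type with $r_j=1$, the two marginal laws agree. For every other type, Lemma C.3 and Proposition C.1(b) apply, because $\log k_j\sim\log K$. Hence $\operatorname{TV}(\mathsf P,\mathsf Q)\to0$.

It remains to bound the distance of the alternative from all of $\mathcal F(\mathbf r,\mathbf k)$. In Lemma A.3, we have $\kappa=O(v\sqrt{\log K/K})$ and $d\le K^2$. The error term there is $O(vK\log K)=o(v\Psi)$. Also,

$$\sum_e\kappa_e=(1+o(1))\,\frac a2\sum_jr_j^{1/2}k_j^{3/2}.\tag{14}$$

Take any $\Gamma\in\mathcal F(\mathbf r,\mathbf k)$, whose split may differ from the fixed one. Its boundedly many classes between metablocks contribute $O(\kappa)$ to $\sum_e\Pi_{ee}\kappa_e$.

For the other classes, consider a block $i$ with type $j=j(i)$ in the fixed split and type $j'=j'(i)$ in the split of $\Gamma$. At most $\min\{k_j,k_{j'}\}\le k_j^{2/3}k_{j'}^{1/3}$ other blocks share its metablock in both splits. Each corresponding cell has

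$$\Pi_{ee}\kappa_e=\frac a{r_{j'}\sqrt{r_jk_j}}.$$

With $\phi_j=k_j^{1/2}r_j^{-3/2}$, these cells contribute at most $a\,\phi_j^{1/3}\phi_{j'}^{2/3}$ in total. Summing over $i$ counts each cell twice. Both splits contain exactly $r_jk_j$ blocks of type $j$, so Hölder's inequality gives

$$\sum_e\Pi_{ee}\kappa_e\le\frac a2\sum_{i=1}^K\phi_{j(i)}^{1/3}\phi_{j'(i)}^{2/3}+O(\kappa)\le\frac a2\sum_jr_j^{-1/2}k_j^{3/2}+O(\kappa).\tag{15}$$

Combining (14), (15) and Lemma A.3, with probability tending to one,

$$\Delta\big(B,\mathcal F(\mathbf r,\mathbf k)\big)\ge\frac a2\sum_j\frac{r_j-1}{\sqrt{r_j}}\,k_j^{3/2}-o(v\Psi)=(1-\varepsilon-o(1))\,v\Psi.$$

The distance to any subfamily is at least as large. By (7), every test has risk $1-o(1)$ at separation $(1-2\varepsilon)v\Psi$. Letting $\varepsilon\downarrow0$ completes the proof. ∎
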